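# Learning a generative model from unordered activations is as hard as worst-case lattice problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A feed-forward generative model can be learned one layer at a time if its activations are observed and its architecture is known. We ask whether the activations alone suffice. Assuming that the shortest independent vectors problem cannot be approximated within any polynomial factor in randomized polynomial time, they do not. A polynomial-time learner that sees all $N$ neurons, but not the layer of each, cannot always output a sampler within total variation $1-1/\mathrm{poly}(N)$ of the model. The sampler may be any circuit. The hard ReLU networks have at most two inputs per neuron, weights in $[-8,8]$, and independent Gaussian noise with condition number arbitrarily close to 1. Their depth is logarithmic and their biases are polynomial, with constants that depend on the exponent of the learner's running time.

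Under the same assumption, we prove the same hardness for fully observed binary Bayesian networks of in-degree two, where deterministic nodes are allowed. In-degree one is known to be easy. To our knowledge, earlier hardness results for constant in-degree either hide variables or restrict the learner's output. The proof constructs a lattice signer whose secret key is stored only in the order in which its wires are evaluated.

## 1 Introduction

Generative models are hard to learn from their outputs, and the usual explanation is that their internal computation is hidden. A network can evaluate a pseudorandom function and show only the result. This suggests that the difficulty should disappear once the activations are exposed.

Jalal, Kang, Uppal, Ramchandran and Price [1] made the statistical side of this precise. They study layers of the form

$$x_\ell=\phi(W_\ell x_{\ell-1}+b_\ell+\eta_\ell),\qquad \eta_\ell\sim\mathcal N(0,\Sigma_\ell),\tag{1}$$

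where $\phi$ is the ReLU. (We write the bias explicitly. Their 1-layer theorem covers it through a constant input coordinate.) They show that one layer can be learned in total variation (TV) with no assumption on its input or its weights, provided $\Sigma_\ell$ has bounded condition number. Composing this guarantee learns a deep model from its activations.

They list as a limitation that the learner must know the architecture. Suppose instead that a sample is simply the list of all $N$ activations. Each neuron keeps its name from sample to sample, but the names do not reveal the layers. Can an efficient learner produce new samples?

**Bayesian Networks.** The discrete version is a classical problem: learn a fully observed Bayesian network whose graph is unknown. For in-degree one, the Chow–Liu algorithm does so in polynomial time [2, 3]. For in-degree two, finding the best-scoring graph is NP-hard [4]. That leaves open whether an efficient learner can imitate data that really come from such a network, using any sampler it likes. We show that it cannot.

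**Theorem 1.1** (Informal version of Theorem 4.3). *Assume that worst-case lattice problems are hard to approximate within polynomial factors. Then no polynomial-time algorithm learns a sampler for all binary Bayesian networks of in-degree two, even to TV error $1-1/\mathrm{poly}(N)$. This holds when every node is a fair coin or a deterministic function of its parents.*

**Main Result: ReLU Networks.** In (1) every neuron has its own noise, which travels forward and could reveal the direction of computation. We show that it need not.

**Theorem 1.2** (Informal version of Theorem 4.8). *Under the same assumption, for every $\kappa>1$, no polynomial-time algorithm learns a sampler for all networks (1) from their unordered activations. This holds with fan-in two, weights bounded by 8, and diagonal noise covariances of condition number at most $\kappa$. Against a learner with running time $N^C$, depth $O_{C,\kappa}(\log N)$ and biases of size $N^{O_C(1)}$ suffice.*

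### 1.1 Proof Approach

The samples will be digital signatures on random tags, so that a new sample is a forgery. The obstacle is that each sample also exposes every wire of the signing circuit, and an ordinary circuit would give away its key.

**Storing a Bit in the Order.** A lattice signer draws a large random integer $p$, later computes a bit $z$, and releases $v=p+\xi z$, where $\xi$ is a secret bit. We keep two registers,

$$y_0=v,\qquad y_1=v-z.$$

The register $y_\xi$ equals $p$. It is drawn at the start, and the other register is filled in once $z$ is known. When $p$ has a wide range, the final values say almost nothing about which came first.

**Computing with the Early Registers.** The bits $z$ depend on a long linear combination of the early registers. Its partial sums would reveal which registers were used. We therefore break the linear system satisfied by the key into equations with at most five variables. For an equation $\sum_jE_j\xi_j=f$,

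$$\sum_jE_j\,y_{j,\xi_j}=\sum_jE_jv_j-fz,$$

and the right side does not involve the key. We install an adder for each of the at most 32 choices of registers. One runs early and the others run late. The complete list of wire values is then a public function of the signature.

**ReLU Case.** We must also hide which neurons supply the randomness. We join corresponding bits of $y_0$ and $y_1$ by a path of Gaussian neurons. The path amplifies a noise variable, reads its sign at one end, imposes a computed sign at the other end, and shrinks it again. Its law is nearly invariant under reversal.

## 2 Contributions

1. Under a worst-case lattice assumption, we show that efficient learning from activations requires information about the architecture. This limitation of [1] cannot be removed in their setting, which places no bound on the size of the activations.
2. Under the same assumption, we show that in-degree two is the threshold at which learning a sampler for a fully observed Bayesian network becomes hard, when deterministic nodes are allowed.
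3. We give a signing procedure that remains secure, for a prescribed number of random tags, when the values of all its wires are revealed without their evaluation order.

## 3 Related Work

**Structure Learning.** Chickering [4] proved that score-based structure learning is NP-hard. Later hardness results cover the large-sample limit [5], polytrees [6], and networks with few parameters [7]. All require the output to be a network of a specified form. Abbeel, Koller and Ng [8] learn bounded-degree models in polynomial time under a positivity condition, but their output is a factor graph, which need not be easy to sample. Efficient learners that output samplers are known for trees [2, 3] and for bounded in-degree with a known chordal skeleton [9]. Equal noise variances can identify the order [10] and lead to polynomial-time algorithms [11]. Park [12] reorders the shuffled layers of a trained residual network from its weights and training data.

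**Hardness of Distribution Learning.** Kearns et al. [13] introduced learning with a generator and proved cryptographic hardness for circuits with hidden wires. Chen, Li and Li [14] proved statistical query hardness for ReLU generators with one hidden layer. Using signatures to make generation hard goes back to Naor [15]. Risteski and Vuong [16] prove cryptographic hardness of learning to sample from Ising models. An undirected model need not contain a procedure that generates its samples. A directed model does, and here every step of that procedure is visible.

**Cryptographic Tools.** Our signature scheme is assembled from known parts: short preimages as signatures [17], gadget trapdoors [18], masking a secret with a wide random vector [19], and the tag-dependent matrices of bonsai trees [20]. Registers with a common offset resemble free-XOR labels [21]. Generating one transcript in several orders is the idea behind OR proofs [22] and acyclicity programs [23]. Those protocols keep the prover's internal computation private. The new step here is to make every wire of that computation simulatable.

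## 4 Main Results

The *firing pattern* of $X\in\mathbb R^N$ is $(\mathbb 1[X_i>0])_{i\le N}$. A binary vector is its own firing pattern. We ask very little of the learner, which makes the lower bounds stronger.

**Definition 4.1.** A *$T$-learner* for a class of distributions receives $T$ independent samples from any member and runs in time $T$, reading real numbers digit by digit. With probability at least $1/T$, it outputs a Boolean circuit whose output on uniform random bits is within TV distance $1-1/T$ of the law of the firing pattern.

**Assumption 4.2.** For no constant $c$ is there a randomized polynomial-time algorithm that approximates the shortest independent vectors problem (SIVP) within a factor $n^c$ on every $n$-dimensional lattice.

### 4.1 Bayesian Networks

A *coin-and-gate network* is a binary Bayesian network in which each node is either a fair coin with no parents or a Boolean function of at most two parents.

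**Theorem 4.3.** *Under Assumption 4.2, for every constant $C$ there is no $N^C$-learner for coin-and-gate networks on $N$ nodes.*

We now construct the hard networks. The lemmas and the proposition of this subsection are proved in Appendix A.

**Parameters and Keys.** Let $n$ be large and let $n\le T\le2^{n/20}$. Let $M$ be the least power of two with $M\ge n^cT^5$, where $c$ is an absolute constant fixed in Appendix C. Set

$$q=M^2=2^k,\qquad L=nk,\qquad m=3L,\qquad t=\lceil\log_2(4T^2)\rceil.$$

For large $n$ we have $k,t\le n$. The matrix $G=I_n\otimes(1,2,\dots,2^{k-1})$ maps $\{0,1\}^L$ bijectively to $\mathbb Z_q^n$. We write $\mathrm{bits}$ for its inverse.

A *public key* consists of $B\in\mathbb Z_q^{n\times m}$, $u\in\mathbb Z_q^n$, and matrices $C_0,C_{i,b}\in\mathbb Z_q^{n\times L}$ for $i\in[t]$ and $b\in\{0,1\}$. In a *real key* these are independent and uniform, except that

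$$C_0=G-BS,\qquad S\text{ uniform in }\{0,1\}^{m\times L}.$$

We first rewrite this relation as a system of short equations. Its variables are indexed by a set $J$ divided into $L$ groups, and $l(j)$ denotes the group of $j$. Group $l$ contains *main* indices $(l,1),\dots,(l,m)$ and some auxiliary ones. For $p\in\mathbb Z^J$, define $\bar p\in\mathbb Z^m$ by $\bar p_a=\sum_lp_{(l,a)}$.

**Lemma 4.4.** *From any public key one can construct in polynomial time such a set $J$, an integer system $E\xi=f$, and an integer matrix $\Gamma$, with the following properties.*

1. *There are $O(L^3)$ variables and equations. Each equation $e$ involves at most five variables, all in one group $l(e)$, with coefficients of magnitude at most 2.*
2. *$\Gamma Ep\equiv B\bar p\pmod q$ for every $p\in\mathbb Z^J$.*
3. *If $C_0=G-BS$ with $S$ binary, the system has a solution $\xi\in\{0,1\}^J$ with $\xi_{(l,a)}=S_{al}$.*

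**Signatures.** For a tag $\mu\in\{0,1\}^t$, write $C_0^\mu=C_0$ and $C_i^\mu=C_{i,\mu_i}$. Let $\Omega_\mu$ be the set of pairs $(v,z)$, with $v\in\{1,\dots,M-1\}^J$ and $z=(z_0,\dots,z_t)\in(\{0,1\}^L)^{t+1}$, such that

$$B\bar v+\sum_{i=0}^tC_i^\mu z_i\equiv u\pmod q.\tag{2}$$

An *ideal signature* is a uniform tag $\mu$ together with a uniform element of $\Omega_\mu$. A trapdoor for any one of the matrices $C_i^\mu$ lets us sample it approximately.

**Lemma 4.5.** *Fix $\mu$ and $\pi\in\{0,\dots,t\}$. Suppose that $C_\pi^\mu=G-BS'$ with $S'$ binary, and let $\xi\in\{0,1\}^J$ satisfy $\xi_{(l,a)}=S'_{al}$. Draw $p\in\{0,\dots,M-1\}^J$ and $(z_i)_{i\ne\pi}$ uniformly, and set*

$$z_\pi=\mathrm{bits}\Big(u-B\bar p-\sum_{i\ne\pi}C_i^\mu z_i\Big),\qquad v_j=p_j+\xi_j\,z_{\pi,l(j)}.\tag{3}$$

*Then $(v,z)\in\Omega_\mu$ with probability at least $1-2|J|/M$. Conditioned on this event, it is uniform on $\Omega_\mu$.*

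**The Nodes.** The network has *registers* $\mu$ and $z_0,\dots,z_t$, two registers $y_{j,0},y_{j,1}\in\{0,\dots,M-1\}$ for each $j\in J$, and a register $\sigma_e\in\mathbb Z_q$ for each equation. It also has the following *gadgets*. These are circuits that read registers, and each of their gates is a conjunction of at most two literals.

- $\mathrm{Sum}_{e,\beta}$, for each equation $e$ and each binary assignment $\beta$ to its variables, outputs $\sum_jE_{ej}\,y_{j,\beta_j}\bmod q$.
- $\mathrm{Solve}$ outputs $\mathrm{bits}\big(u-\Gamma\sigma-\sum_{i\ge1}C_i^\mu z_i\big)$.
- $\mathrm{Shift}_{j,b}$, for each $j\in J$ and $b\in\{0,1\}$, outputs $y_{j,b}+(2b-1)z_{0,l(j)}\bmod M$.

The nodes are all the bits of the registers and all the gates of the gadgets. This set depends only on the public key.

**The Secret Order.** For a real key, take $\xi$ from Lemma 4.4. The network $P_\xi$ evaluates its nodes in five stages.

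1. The bits of $\mu,z_1,\dots,z_t$ and of every $y_{j,\xi_j}$ are fair coins.
2. For each $e$, run $\mathrm{Sum}_{e,\beta}$ with $\beta$ the restriction of $\xi$, and copy its output to $\sigma_e$.
3. Run $\mathrm{Solve}$ and copy its output to $z_0$.
4. For each $j$, run $\mathrm{Shift}_{j,\xi_j}$ and copy its output to $y_{j,1-\xi_j}$.
5. Run all remaining gadgets.

We compare this with a procedure that does not use $\xi$. Given a signature, define $\mathrm{Wires}(\mu,v,z)$ by setting

$$y_{j,b}=v_j-b\,z_{0,l(j)},\qquad \sigma_e=(Ev)_e-f_e\,z_{0,l(e)}\bmod q,\tag{4}$$

and then evaluating every gadget on the registers. Let $Q$ be the law of $\mathrm{Wires}$ on an ideal signature. The signature can be read back from the nodes, since $v_j=y_{j,0}$.

**Lemma 4.6.** *$P_\xi$ is a coin-and-gate network of depth $O(k)$ with $n^{O(1)}$ nodes, where the implied constants are absolute. Moreover,*

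$$d_{TV}(P_\xi,Q)\le 2|J|/M.$$

**What the Order Provides.** Coin-and-gate networks form a class of size $2^{O(N\log N)}$. With unlimited computation they can therefore be learned from polynomially many samples [24]. The problem also becomes computationally easy once the learner is told where the computation starts.

**Proposition 4.7.** *Given the set of coins, a coin-and-gate network can be learned to TV error $\varepsilon$, with probability $1-\delta$, in polynomial time from $O((N\log N+\log(1/\delta))/\varepsilon)$ samples.*

### 4.2 ReLU Case

We consider networks (1) with no external input, which is a special case of the conditional problem. A sample is the vector of all activations.

**Theorem 4.8.** *Suppose that Assumption 4.2 holds. For every $C$ and every $\kappa\in(1,2]$ there is a $C'$ such that no $N^C$-learner exists for networks (1) with $N$ neurons and the following properties:*

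- *each neuron has at most two nonzero incoming weights, and they lie in $[-8,8]$;*
- *each $\Sigma_\ell$ is diagonal, with diagonal entries in $\{1,1/\kappa\}$;*
- *the depth is at most $C'\log N$, and the biases have magnitude at most $N^{C'}$.*

*This holds even if all layers have the same width and the learner is told the width and the depth.*

The next lemma, proved in Appendix B, transfers the construction. Its essential point is that the map $\Psi$ does not depend on $\xi$.

**Lemma 4.9.** *Fix $\kappa\in(1,2]$ and let $n$ be sufficiently large. The public key determines numbers $N\le n^{c_1}$ and $D=O_\kappa(k)$, with $c_1$ absolute, and an efficiently samplable randomized map $\Psi$ from node assignments to $\mathbb R^N$, such that:*

1. *An assignment $X$ can be read from fixed coordinates of the firing pattern of $\Psi(X)$.*
2. *For each binary solution $\xi$ of $E\xi=f$ there is a network (1), with $D$ layers of equal width, whose activations are within TV distance $3N/M$ of $\Psi(P_\xi)$. Its weights and noise are as in Theorem 4.8, and its biases have magnitude at most $M^6$.*

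### 4.3 From a Learner to a Lattice Algorithm

In the short integer solution problem (SIS), one is given a uniform $A\in\mathbb Z_q^{n\times m'}$. The task is to find a nonzero integer vector $w$ with $Aw\equiv0\pmod q$ and $\|w\|_2\le\beta$. We use the following published result.

**Theorem 4.10** (Ajtai [25], Micciancio and Regev [26]). *There is a constant $c_0$ with the following property. Let $m'\le n^4$, and let $\beta,q$ be polynomially bounded with $q\ge\beta n^{c_0}$. If a polynomial-time algorithm solves SIS with inverse-polynomial probability for all large $n$, then SIVP can be approximated within a factor $\beta n^{c_0}$ in randomized polynomial time.*

Theorems 4.3 and 4.8 follow from this and the reduction below. Both steps are in Appendix C.

**Theorem 4.11.** *Let $n$ be sufficiently large and $n\le T\le2^{n/20}$. Suppose there is a $T$-learner for the networks $P_\xi$, or for the networks of Lemma 4.9, which may also be given the public key. Then SIS with $q=M^2$, $\beta=2n^3M$ and $m'=m+(t+1)L+1$ can be solved in time $\mathrm{poly}(n,T)$ with probability at least $1/(32T^4)$.*

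**Comparison to [1].** Every layer of our networks satisfies the condition number assumption of [1], so their 1-layer guarantee applies once the layers are identified. Indeed, the public key and the list of first-layer neurons determine $\xi$, and hence the whole distribution. Theorem 4.11 gives the learner the public key and withholds that list.

## 5 Limitations

The hard networks are designed ones, and the results say nothing about typical trained models. We rule out learning a sampler and make no claim about learning to evaluate a density.

The parameter $M$ grows with the learner's sample budget. Theorem 4.8 therefore does not exclude a learner whose running time is polynomial in the ratio of the largest activation to the noise level. It also does not cover exactly equal noise variances, $\kappa=1$. Theorem 4.3 uses deterministic nodes and does not cover conditional probabilities bounded away from 0 and 1.

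## 6 Conclusions

Under a worst-case lattice assumption, a generative model can be hard to imitate even when it has no hidden variables and every node has at most two parents. The order of evaluation can itself hold a cryptographic key. Efficient methods that learn from activations therefore need either information about the architecture or further restrictions on the model.

## References

[1] A. Jalal, J. Kang, A. Uppal, K. Ramchandran, E. Price. Learning a 1-layer conditional generative model in total variation. NeurIPS 2023.

[2] C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. IEEE Trans. Inf. Theory, 1968.

[3] A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. STOC 2021.

[4] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, 1996.

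[5] D. M. Chickering, D. Heckerman, C. Meek. Large-sample learning of Bayesian networks is NP-hard. JMLR, 2004.

[6] S. Dasgupta. Learning polytrees. UAI 1999.

[7] A. Bhattacharyya, D. Choo, S. Gayen, D. Myrisiotis. Learnability of parameter-bounded Bayes nets. AAAI 2025.

[8] P. Abbeel, D. Koller, A. Ng. Learning factor graphs in polynomial time and sample complexity. JMLR, 2006.

[9] A. Bhattacharyya, S. Gayen, P. G. John, S. Sen, N. V. Vinodchandran. Distribution learning meets graph structure sampling. Preprint, 2024.

[10] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. Biometrika, 2014.

[11] M. Gao, Y. Ding, B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. NeurIPS 2020.

[12] H. Park. I dropped a neural net. arXiv:2602.19845, 2026.

[13] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC 1994.

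[14] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003, 2022.

[15] M. Naor. Evaluation may be easier than generation. STOC 1996.

[16] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. Preprint (cited from memory).

[17] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.

[18] D. Micciancio, C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. EUROCRYPT 2012.

[19] V. Lyubashevsky. Fiat–Shamir with aborts. ASIACRYPT 2009.

[20] D. Cash, D. Hofheinz, E. Kiltz, C. Peikert. Bonsai trees, or how to delegate a lattice basis. EUROCRYPT 2010.

[21] V. Kolesnikov, T. Schneider. Improved garbled circuit: free XOR gates and applications. ICALP 2008.

[22] R. Cramer, I. Damgård, B. Schoenmakers. Proofs of partial knowledge and simplified design of witness hiding protocols. CRYPTO 1994.

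[23] M. Abe, M. Ambrona, A. Bogdanov, M. Ohkubo, A. Rosen. Acyclicity programming for sigma-protocols. TCC 2021.

[24] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[25] M. Ajtai. Generating hard instances of lattice problems. STOC 1996.

[26] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.

[27] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

## A Proofs for Bayesian Networks

*Proof of Lemma 4.4.* Write $x[d]$ for bit $d$ of $x\in\{0,\dots,q-1\}$. Fix $l\in[L]$ and $i\in[n]$, and let $\tau=(G-C_0)_{il}$. We encode the schoolbook addition $\sum_aB_{ia}\xi_{(l,a)}\equiv\tau$. For $a\in[m]$ and $0\le d<k$, impose

$$r_{a-1,d}+B_{ia}[d]\,\xi_{(l,a)}+\gamma_{a,d}-r_{a,d}-2\gamma_{a,d+1}=0.\tag{5}$$

Here $r_{0,d}=0$, $\gamma_{a,0}=0$ and $r_{m,d}=\tau[d]$ are constants, which we move to the right side. The other $r$'s and $\gamma$'s are auxiliary variables of group $l$, new for each pair $(l,i)$. There are $Lnmk=3L^3$ equations, and property 1 follows.

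Multiply (5) by $2^d$ and sum over $a$ and $d$. The variables $r_{a,d}$ cancel. So do the carries, except for the terms $-2^k\gamma_{a,k}$, which vanish modulo $q$. The remaining linear part is $\sum_aB_{ia}\xi_{(l,a)}$. Summing also over $l$ defines row $i$ of $\Gamma$ and proves property 2.

For property 3, let $r_{a,\cdot}$ be the bits of $\sum_{a'\le a}B_{ia'}S_{a'l}\bmod q$, and let $\gamma_{a,\cdot}$ be the carries of the $a$-th addition. The final sum is $(BS)_{il}=\tau$, as required. ∎

*Proof of Lemma 4.5.* Whenever $v_j=p_j+\xi_jz_{\pi,l(j)}$ for all $j$, we have

$$B\bar v=B\bar p+BS'z_\pi\equiv B\bar p+(G-C_\pi^\mu)z_\pi.$$

Under this substitution, (2) is equivalent to the formula for $z_\pi$ in (3). So the output always satisfies (2). It lies in $\Omega_\mu$ if no $p_j$ equals $0$ or $M-1$, which has probability at least $1-2|J|/M$.

Conversely, take $(v,z)\in\Omega_\mu$. The numbers $p_j=v_j-\xi_jz_{\pi,l(j)}$ lie in $\{0,\dots,M-1\}$. Together with $(z_i)_{i\ne\pi}$, they are the unique random choices that produce $(v,z)$. All elements of $\Omega_\mu$ therefore have the same probability. ∎

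*Proof of Lemma 4.6.* Each stage reads only registers that are already filled, so the network is acyclic. Every node is a coin, a copy or a gate.

Each number output by a gadget is a sum, modulo a power of two at most $2^k$, of $n^{O(1)}$ terms. Each term is a public constant, possibly multiplied by a conjunction of at most two literals. A carry-save tree followed by one ordinary addition computes it in polynomial size and depth $O(\log n+k)=O(k)$. The size exponent is absolute because $k,t\le n$.

Put $p_j=y_{j,\xi_j}$. Stage 2 gives $\sigma\equiv Ep$, so $\Gamma\sigma\equiv B\bar p$ by Lemma 4.4. Stage 3 therefore computes $z_0$ exactly as in (3) with $\pi=0$. Define $v$ by (3), and suppose that $(v,z)\in\Omega_\mu$.

Then $y_{j,\xi_j}=v_j-\xi_jz_{0,l(j)}$. Both $v_j$ and $v_j-z_{0,l(j)}$ lie in $\{0,\dots,M-1\}$, so stage 4 gives $y_{j,1-\xi_j}=v_j-(1-\xi_j)z_{0,l(j)}$ without wraparound. Since equation $e$ involves a single group and $E\xi=f$,

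$$\sigma_e\equiv(Ev)_e-(E\xi)_e\,z_{0,l(e)}=(Ev)_e-f_e\,z_{0,l(e)}.$$

Thus all registers agree with (4). Every gadget, early or late, is evaluated on these registers. The whole assignment is therefore $\mathrm{Wires}(\mu,v,z)$, and Lemma 4.5 gives the bound. ∎

*Proof of Proposition 4.7.* Place the coins first. Then repeatedly place any node that agrees, on all samples, with a Boolean function of at most two placed nodes. The first unplaced node in the true order always qualifies, so the procedure places every node in polynomial time.

The result is one of $2^{O(N\log N)}$ maps from coin values to full assignments, and it agrees with all samples. A map that differs from the true one with probability more than $\varepsilon$ agrees with $s$ samples with probability at most $e^{-\varepsilon s}$. A union bound excludes all such maps. Coupling the coins then bounds the TV error by $\varepsilon$. ∎

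## B Proof of Lemma 4.9

Let $D_0=O(k)$ be a bound on the depth of $P_\xi$ that does not depend on $\xi$. Let $R$ be the least integer with $s^2:=\kappa^{R-1}\ge M^8$, so that $M^4\le s\le2M^4$. Set

$$H=M^6,\qquad F=5\log_2M+2D_0+3,\qquad D=2R+F-1.$$

Then $D=O_\kappa(k)$, and $D\le M$ for large $n$. Below, each occurrence of $\eta$ is a fresh standard normal variable.

**Amplifiers.** Let $\rho_i=\sqrt{\kappa-\kappa^{1-i}}$. An *amplifier* is the Markov chain

$$g_1=\eta,\qquad g_{i+1}=\rho_ig_i+\eta\quad(1\le i<R).\tag{6}$$

By induction, $\mathrm{Var}(g_i)=\kappa^{i-1}$. Given $g_{i+1}$, the variable $g_i$ is Gaussian with mean $(\rho_i/\kappa)g_{i+1}$ and variance $\kappa^{i-1}(1-\rho_i^2/\kappa)=1/\kappa$. Exactly the same joint law is therefore obtained from $g_R\sim\mathcal N(0,s^2)$ and

$$g_i=(\rho_i/\kappa)\,g_{i+1}+\kappa^{-1/2}\eta.\tag{7}$$

**Bridges.** Pair each bit of $y_{j,0}$ with the corresponding bit of $y_{j,1}$. Pair each bit of $\mu,z_1,\dots,z_t$ with itself. For a pair with values $(b_0,b_1)$, draw a walk $X_0,\dots,X_F$ with $X_0=s|\eta|$ and independent standard normal increments. Its *bridge* has the following coordinates.

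- At end 0 there are an amplifier and the *split pair* $(b_0X_1,\,(1-b_0)X_1)$. The amplifier has $g_R=(2b_0-1)X_0$, its other entries are drawn by (7), and it is stored as $H+g_1,\dots,H+g_R$.
- In the middle there are $X_2,\dots,X_{F-2}$.
- End 1 is built like end 0, using $b_1,X_F,X_{F-1}$ in place of $b_0,X_0,X_1$.

The *reversed bridge* is the same, except that the walk starts from $X_F=s|\eta|$ and runs backward.

The two walks have identically distributed increments. Given increments with sum $\Delta$, the value $X_0$ is half-normal in one walk and half-normal shifted by $-\Delta$ in the other. These two laws are at TV distance $\Pr[s|\eta|\le|\Delta|]\le|\Delta|/s$. Hence, for all $b_0,b_1$,

$$d_{TV}(\text{bridge},\text{reversed bridge})\le\sqrt F/s\le1/M.\tag{8}$$

**The Map $\Psi$.** Given an assignment to the nodes, $\Psi$ independently outputs:

- a bridge for every pair;
- for each node or negated node, with value $x\in\{0,1\}$, and each *height* $h\in\{2M,4M,8M,\dots,H\}$, exactly $D$ *indicators* $x\cdot\max(h+\eta,1)$.

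Let $N_0$ be the number of these coordinates. Append $(D-1)N_0$ zeros, giving $N=DN_0$. For large $n$ we have $N\le n^{c_1}$ with $c_1$ absolute. The indicators establish property 1.

In $P_\xi$, each pair has a *near end* whose bit is a coin. It is end $\xi_j$ for the bits of $y_{j,0},y_{j,1}$, and end 0 for the other pairs. Every coin is the near end of exactly one pair. Let $\Psi_\xi$ be the version of $\Psi$ that starts each walk at its near end. By (8),

$$d_{TV}\big(\Psi_\xi(P_\xi),\Psi(P_\xi)\big)\le N/M.\tag{9}$$

It remains to implement $\Psi_\xi(P_\xi)$ by a network. From now on we index each walk from its near end.

**A NOR Gate That Erases Its Inputs' Noise.** Let $h\ge2M$ and $|\eta|\le M$, and let $w,w'\in\{0\}\cup[h/4,\infty)$. Then

$$\phi(h-8w-8w'+\eta)=\mathbb 1[w=w'=0]\,(h+\eta).\tag{10}$$

When this value is nonzero it is at least $h/2$. So (10) computes an indicator of height $h$ for the NOR of one or two literals, from their indicators of height at least $h/2$.

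**The Network.** We build the layers as follows.

1. Layers $1,\dots,R$ run each near amplifier by (6), with offset $H$. The coin of that pair is defined as $\mathbb 1[g_R>0]$.
2. Layer $R+1$ holds the near split pair $U=\phi(g_R+\eta)$ and $V=\phi(-g_R+\eta)$. The offset is removed by the bias.
3. Layer $R+2$ holds $X_2=\phi(U+V+\eta)$. For $3\le i\le F-2$, layer $R+i$ holds $X_i=\phi(X_{i-1}+\eta)$.
4. In parallel, layer $R+2$ applies (10) to $V$ and to $U$. This gives indicators of height $2M$ for the coin and its negation. Each following layer computes each of the two from the other and doubles the height. Height $H$ is reached at layer $R+1+5\log_2M$.
5. The next $2D_0$ layers evaluate $P_\xi$ at height $H$. Each node already computed is carried forward in both polarities. A new conjunction is computed, in two consecutive layers, as the NOR of its negated inputs. In the second of these layers we also negate the first result. At layer $R+F-2$, every node is available in both polarities.
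6. Layer $R+F-1$ holds the far split pair
$$U'=\phi(X_{F-2}-8I_{\neg b}+\eta),\qquad V'=\phi(X_{F-2}-8I_b+\eta),$$
where $I_b$ and $I_{\neg b}$ are the indicators of the far bit and its negation.
7. Layer $R+F$ holds $\phi(H+U'-V'+\eta)$, the top entry of the far amplifier. The remaining $R-1$ layers run (7), with offset $H$.

So far each literal has at most $D$ indicators of any given height. Put the missing ones in layer $R+F-1$, using (10). Finally, fill every layer to width $N_0$ with neurons that have no inputs and bias $-H$.

The neurons now correspond bijectively to the coordinates of $\Psi$, and we name them accordingly. The bounds on fan-in, weights, biases and noise variances hold by inspection.

**Correctness.** Consider the event that

- every noise variable has magnitude at most $M$;
- every variable of every near chain (6) has magnitude at most $M^5$;
- every near chain has $|g_R|\ge M^3$.

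A single instance of these conditions fails with probability at most $M^{-2}$, $4M^{-2}$ and $M^{-1}$, respectively. The first two bounds are Chebyshev's inequality, and the third is the bound on the Gaussian density. The event therefore has probability at least $1-2N/M$.

On this event every walk stays within $FM\le M^2$ of $|g_R|$, and so lies in $[M^3/2,\,2M^5]$. Since $\rho_i/\kappa\le1$, every far amplifier entry has magnitude at most $2M^5<H$. Induction over the layers now gives the following.

- No amplifier neuron or middle neuron is clipped.
- In each near split pair, exactly the neuron selected by the coin is positive.
- Every indicator obeys (10).
- In each far split pair, the unselected neuron has pre-activation at most $2M^5-4H+M<0$. The selected one equals $X_{F-2}+\eta$.
- Every filler neuron is zero.

Thus, on this event, the activations equal the formulas defining $\Psi_\xi$, evaluated on the network's noise.

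These formulas, without conditioning on the event, have exactly the law $\Psi_\xi(P_\xi)$. The signs of the near values $g_R$ are independent fair coins, independent of the half-normal magnitudes. Given $g_R$, the rest of a near amplifier has law (7). Each walk increment is a separate noise variable, selected and possibly negated according to the coins. Given the coins, the increments are therefore independent standard normals, independent of the remaining variables used.

The activations are thus within TV distance $2N/M$ of $\Psi_\xi(P_\xi)$. Together with (9), this proves property 2. ∎

## C Proof of the Reduction

We use the leftover hash lemma [27]: a universal hash from $m$ uniform bits to a set of size $K$ is, jointly with its seed, within TV distance $\frac12\sqrt{K/2^m}$ of uniform.

The map $s\mapsto Bs$ is universal on $\{0,1\}^m$, because a nonzero difference of binary vectors has an entry $\pm1$. Here $K=q^n=2^L$ and $m=3L$. Replacing one column at a time gives

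$$d_{TV}\big((B,BS'),\ \text{uniform}\big)\le r\,2^{-L}\qquad\text{for uniform }S'\in\{0,1\}^{m\times r}.\tag{11}$$

*Proof of Theorem 4.11.* For Bayesian networks, let $\Psi$ be the identity. In both cases $|J|\le N\le n^{c_1}$. The exponent $c_1$ was obtained using only $k,t\le n$, so it does not depend on $c$. Fix $c=c_0+c_1+4$. By Lemmas 4.6 and 4.9, the target distribution is within

$$\theta:=\frac{5n^{c_1}}M\le\frac1{128\,T^5}$$

of $\Psi(Q)$. We pass through five experiments, always stopping the learner after $T$ steps.

**Experiment 0.** Draw a real key and train the learner on $T$ samples from the network. Run its circuit once and read a triple $(\mu^*,v^*,z^*)$ from the output. The experiment is *won* if $(v^*,z^*)\in\Omega_{\mu^*}$ and $\mu^*$ differs from all training tags.

Fix the key and the training set. Under $\Psi(Q)$ the signature is always valid and its tag is uniform. The winning patterns therefore have target probability at least

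$$1-\theta-T2^{-t}\ge1-\frac1{2T}.$$

A circuit within TV distance $1-1/T$ of the target pattern gives them probability at least $1/(2T)$. So the experiment is won with probability at least $1/(2T^2)$.

**Experiment 1.** Draw the training samples from $\Psi(Q)$ instead. The winning probability changes by at most $T\theta$. The experiment now uses only the public key, although it need not be efficient. We extend it to arbitrary public keys by declaring a loss if it must sample from an empty $\Omega_\mu$.

**Experiment 2.** Also draw an independent uniform $\nu\in\{0,1\}^t$, and require $\mu^*=\nu$ in order to win. This multiplies the winning probability by $2^{-t}\ge1/(8T^2)$. Since a winning tag must be new, we may declare a loss as soon as a training tag equals $\nu$.

**Experiment 3.** Change the distribution of the key. Draw $B$, $u$, $C_0$ and all $C_{i,\nu_i}$ uniformly. Set $C_{i,1-\nu_i}=G-BS_i$ for independent uniform $S_i\in\{0,1\}^{m\times L}$. By (11), for every $\nu$ both the old and the new key are close to uniform. The winning probability changes by at most

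$$(t+1)L\,2^{-L}\le\frac1{128\,T^4}.$$

**Experiment 4.** Generate the training samples efficiently. Each tag $\mu\ne\nu$ has a position $\pi$ with $\mu_\pi\ne\nu_\pi$, so that $C_\pi^\mu=G-BS_\pi$. Apply Lemma 4.5 with this trapdoor, setting the auxiliary coordinates of its vector $\xi$ to zero. Declare a loss if the result is outside $\Omega_\mu$. Otherwise apply $\mathrm{Wires}$ and $\Psi$, which need only the public key. The winning probability changes by at most $2|J|T/M\le T\theta$.

Experiment 4 runs in time $\mathrm{poly}(n,T)$. In the ReLU case, the learner reads at most $T$ digits of explicit piecewise linear functions of Gaussians. Polynomial precision produces these digits with total TV error at most $1/(128T^4)$. Adding the four errors, the winning probability is at least

$$\frac1{16T^4}-\frac4{128T^4}=\frac1{32T^4}.$$

The matrix

$$A=[\,B\mid C_0\mid C_{1,\nu_1}\mid\dots\mid C_{t,\nu_t}\mid u\,]$$

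is uniform in Experiment 4, and no trapdoor for it is used. We may therefore take it to be the SIS instance. If the experiment is won, (2) says that the nonzero vector

$$w=(\bar v^*,z_0^*,\dots,z_t^*,-1)$$

satisfies $Aw\equiv0\pmod q$. Since $L\le n^2$,

$$\|w\|_2^2\le m(LM)^2+(t+1)L+1\le4L^3M^2\le(2n^3M)^2.\qquad\blacksquare$$

*Proof of Theorems 4.3 and 4.8.* Suppose that an $N^C$-learner exists. We may take $C$ and $c_1$ to be positive integers. Set $T=n^{c_1C}$, so that $M$, $q$ and $\beta$ are polynomial in $n$.

The constructed networks have $n\le N\le n^{c_1}$. The ReLU networks have depth $O_{C,\kappa}(\log N)$ and biases of magnitude at most $M^6=N^{O_C(1)}$, which determines $C'$. Their width and depth are public. The given learner is therefore a $T$-learner for these networks.

Theorem 4.11 now solves SIS in polynomial time with inverse-polynomial probability. For large $n$ we have $m'\le n^4$ and $q=M^2\ge\beta n^{c_0}$. By Theorem 4.10, SIVP can be approximated within a polynomial factor in randomized polynomial time, contradicting Assumption 4.2. ∎
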